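# Learning Not to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an agent who learns shadow prices by least squares settle on the wrong plan? Can he be unable to settle on the right one? I show that both happen to the shadow price learner of Evans and McGough (2012) when he knows the transition law.

For every discount factor $\beta\in(1/\sqrt2,1)$, I construct an open set of strictly concave regulator problems with four states, one control and Gaussian shocks. From almost every initial condition, learning without a projection facility converges with positive probability to beliefs that satisfy the first and second order conditions, fit the data exactly in the limit, and yield a payoff of $-\infty$. No E-stable rest point of this kind exists with fewer states.

Conversely, suppose that the optimal plan has one explosive root and at least one other root, all the others being stable. Let the shocks be bounded and nondegenerate, and let $\beta\ge 1/2$. Then, outside a knife-edge case and from almost every initial condition, beliefs converge to the optimal ones with probability zero. Both results rest on stability conditions that replace E-stability when a regression mixes explosive and stationary variables.

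JEL Classifications: C61; D83; D84

Key Words: Learning, Shadow Prices, Transversality, Explosive Regressors

## 1 Introduction

An optimal plan satisfies marginal conditions, which link adjacent dates, and a transversality condition, which concerns the distant future. An agent who looks one period ahead can check only the former. Whether this matters is central to the debate between infinite horizon learning (Preston 2005) and one-step-ahead learning (Evans, Honkapohja and Mitra 2003).

Evans and McGough (2012) give a strong argument that it does not. Their agent forecasts tomorrow's shadow prices with a linear model, acts on the forecast, imputes a value to today's state, and re-estimates the model. Their Proposition 2 states that this procedure, shadow price learning (SP-learning), converges to the optimal rule of a quadratic regulator. Evans and McGough (2018) extend the analysis to related procedures.

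The proposition is local and uses a projection facility, and its proof treats the optimally controlled state as stationary. One might expect these restrictions to be artifacts of the method. The problem is concave, there is only one agent, the forecasting model has the right form, and the underlying Riccati iteration converges from every positive semi-definite starting point.

I show that the restrictions are essential. Throughout, the agent knows the transition law, as in Sections 3.2 and 4.2 of Evans and McGough (2012), so that all he has to learn is how to optimize.

The first result is a trap. I construct a stable system whose optimal policy is to do nothing. From almost every initial condition, an SP-learner without a projection facility has a positive probability of learning to drive it to infinity, fast enough to make his discounted loss infinite. His estimates converge and his regression residuals tend to zero. The trap survives perturbations of the problem. It exists because least squares does not force the perceived shadow prices to be the gradient of a value function.

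The second result concerns growth. Suppose the optimal plan has a single explosive root $\rho$, along with stationary components. If $\beta\rho^2(1+|\rho|)>1$, which always holds when $\beta\geq1/2$, then under the regularity conditions of Theorem 6 the optimal beliefs are almost surely not learned, although they are E-stable. With two states the threshold is exact. An SP-learner can therefore learn an explosive plan that is ruinous, and yet fail to learn one that is optimal.

Several ingredients have precedents. The description of solutions of Riccati equations by selections of roots is classical (Lancaster and Rodman 1995), and Gauthier (2002) and McCallum (2007) relate stability under learning to the roots selected. Evans and Honkapohja (1994) and Kuang and Yao (2017) prove that least squares learning can converge to explosive solutions of reduced form models. You, Molu and Abraham (2025) count the spurious solutions of a regulator's Bellman equation, and show numerically that minimizing Bellman residuals can find them. Fairbank and Alonso (2011) show that value gradient methods with a restricted approximator can diverge. I know of no earlier proof that SP-learning can converge to a plan violating transversality, and of no earlier form of conditions S.1 and S.2 below.

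Section 2 develops the stability conditions and the trap. Section 3 treats optimal growth. Section 4 finds a trap in the Crusoe economy of Evans and McGough. Section 5 concludes, and Section 6 contains the proofs.

## 2 Learning not to optimize

### 2.1 The regulator and the learner

The agent's problem is

$$\max\ -E\sum_{t\ge0}\beta^t(x_t'Rx_t+u_t'Qu_t+2x_t'Wu_t),\qquad x_{t+1}=Ax_t+Bu_t+C\varepsilon_{t+1},$$

with $x_t\in\mathbb R^n$ and $0<\beta<1$. The shocks are i.i.d., with mean zero, a density, and finite moments of all orders. Put $\hat R=R-WQ^{-1}W'$ and $\hat A=\beta^{1/2}(A-BQ^{-1}W')$. I maintain the assumptions of Evans and McGough:

- **LQ.1:** $Q$ is symmetric positive definite and $\hat R$ is symmetric positive semi-definite.
- **LQ.2:** $(\hat A,\beta^{1/2}B)$ is stabilizable.
- **LQ.3:** $(\hat A,\hat R)$ is observable.

The agent believes that the shadow price of the state is $-2Px$, where $P$ is an unrestricted $n\times n$ matrix. (In their notation, $H=-2P$.) Define

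$$D(P)=Q+\beta B'PB,\qquad F(P)=-D(P)^{-1}(\beta B'PA+W'),$$
$$M(P)=A+BF(P),\qquad T(P)=R+WF(P)+\beta A'PM(P).$$

He chooses $u=F(P)x$, imputes the shadow price $-2T(P)x$, and regresses imputed prices on states:

$$\begin{aligned}x_{t+1}&=M(P_t)x_t+C\varepsilon_{t+1},\\ S_{t+1}&=S_t+x_tx_t',\\ P_{t+1}S_{t+1}&=P_tS_t+T(P_t)x_tx_t'.\end{aligned}\tag{1}$$

An initial condition is a triple $(x_0,P_0,S_0)$ with $S_0$ symmetric positive definite. "Almost every" refers to Lebesgue measure. If some $D(P_t)$ is singular, the process stops and is not counted as converging.

Call a matrix *stable* if its spectral radius is below one. Under LQ.1–LQ.3, $T$ has a unique symmetric positive semi-definite fixed point $P^*$, the rule $F(P^*)$ is optimal, and $\beta^{1/2}M(P^*)$ is stable (Lancaster and Rodman 1995).

### 2.2 Rest points

A *rest point* is any solution of $T(\bar P)=\bar P$, symmetric or not. At a rest point, all the first order conditions of the infinite horizon problem hold. Associate with it the matrices

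$$M=M(\bar P),\qquad N=\beta M(\bar P')',\qquad G=\beta BD(\bar P)^{-1}B'.$$

Stars denote the same objects at $P^*$.

**Lemma 1** *Let $\bar P$ be a rest point.*

*(a) If $P=\bar P+E$, then $\det D(P)=\det D(\bar P)\det(I+GE)$. When this is nonzero,*
$$M(P)=(I+GE)^{-1}M,\qquad T(P)=\bar P+NEM(P).$$

*(b) The polynomial $\Delta(\lambda)=\det D(\bar P)\det(\lambda I-M)\det(I-\lambda N)$ is the same at every rest point.*

*(c) Suppose there is one control, $(A,B)$ is controllable, and $M^*$ has distinct nonzero eigenvalues. Then every set of $n$ roots of $\Delta$ that is closed under conjugation is the spectrum of $M$ at some rest point.*

By (a), the derivative of $T$ at $\bar P$ is $E\mapsto NEM$. So $\bar P$ is *E-stable* when $\operatorname{Re}(\nu\lambda)<1$ for all eigenvalues $\nu$ of $N$ and $\lambda$ of $M$. The optimum always passes this test. The next result limits what else can.

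**Proposition 2** *Let $\bar P\ne P^*$ be an E-stable rest point. Then $\bar P$ is not symmetric, $M$ has an eigenvalue of modulus greater than $\beta^{-1/2}$, and $n\ge2$. If also $\det D(\bar P)>0$, then $n\ge4$.*

Positive definiteness of $D(P)$ is the second order condition of the agent's two period problem, and it implies $\det D(P)>0$. With at most three states, this condition and E-stability together single out the optimum.

### 2.3 Learning with an explosive state

E-stability is derived for stationary regressors, so it does not tell us whether these other rest points attract (1). A different test is needed.

Suppose $M$ has $p\ge1$ simple eigenvalues $\lambda_1,\dots,\lambda_p$ outside the unit circle, and $n-p\ge1$ eigenvalues inside it. Choose coordinates $x=(\xi,\eta)$ in which $M=\operatorname{diag}(U,V)$, with $U$ explosive and $V$ stable. Suppose $(M,C)$ is controllable. Then the stationary covariance $\Sigma$ of $\eta_t$ under beliefs $\bar P$ is positive definite. Put

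$$\hat V=\Sigma V'\Sigma^{-1},\qquad \tau=\sum_j(\lambda_j-\lambda_j^{-1}),$$
$$a(w)=\prod_j\frac{1-\lambda_jw}{1-w/\lambda_j},\qquad g(w)=\frac{1-(1+\tau w)a(w)}{w}.$$

The conditions are that, for every eigenvalue $\nu$ of $N$:

- **S.1:** $1-\nu g(w)\ne0$ for $|w|\le1$.
- **S.2:** The eigenvalues of $(\nu V-I)(I-\nu g(\hat V))^{-1}$ have negative real parts.

Say that the learner is *captured* by $\bar P$ if

$$P_t\to\bar P,\qquad (T(P_t)-P_t)x_t\to0,\qquad \liminf_t\ |x_t|\big/\max_j|\lambda_j|^t>0.$$

The second requirement says that the regression residuals vanish in absolute size, even though the regressors explode.

**Theorem 3** *In this setting, suppose S.1 and S.2 hold. Fix a state $x$, a positive definite $S$, and a neighborhood of $\bar P$. As $(x_0,P_0,S_0)\to(x,\bar P,S)$, the probability that the learner is captured by $\bar P$, with $P_t$ never leaving the neighborhood, tends to one.*

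No projection facility is used. To interpret the conditions, note that a regression on an exponential trend is dominated by its latest observations. It therefore acts as a fixed linear filter, and $g$ describes the forecasts of that filter. S.1 says that the feedback loop through the filter is stable. S.2 is E-stability for the coefficients on $\eta$, corrected for that loop.

With one explosive root $\rho$,

$$1-\nu g(w)=\frac{1-z_\nu w}{1-w/\rho},\qquad z_\nu=\frac1\rho+\nu(\rho^2-1),\tag{2}$$

so S.1 reads $|z_\nu|<1$.

Theorem 3 is local. The next result carries it to almost all initial conditions.

**Proposition 4** *In addition to the hypotheses of Theorem 3, suppose that $M$ and $C$ are invertible, the shocks are standard normal, and $N$ has distinct, real, nonzero eigenvalues. Then, from almost every initial condition, the learner is captured by $\bar P$ with positive probability. The same holds for almost every initial condition with $P_0$ symmetric.*

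### 2.4 A trap

Take any $(A,B)$ with $\beta^{1/2}A$ stable, and set

$$X=I+\beta A'XA,\qquad R=I,\qquad W=-\beta A'XB,\qquad Q=qI,\quad q>\|W\|^2.\tag{3}$$

The loss is positive definite and LQ.1–LQ.3 hold. Also $F(X)=0$ and $T(X)=X$. Hence $P^*=X$, and the optimal policy is to do nothing.

Now let $\beta>1/\sqrt2$. Choose $r\in(0,1)$ so that $\rho=1/(\beta r)$ satisfies $\rho^2<2$, and choose distinct $\mu_1,\mu_2\in(\rho^2-1,1)$. Let $(A,B)$ be a controllable pair, with one control, such that

$$\det(\lambda I-A)=(\lambda^2+r^2)(\lambda-\mu_1)(\lambda-\mu_2).\tag{4}$$

**Theorem 5** *Fix $\beta\in(1/\sqrt2,1)$, an invertible $C$, and standard normal shocks. Every problem $(A,B,Q,R,W)$ sufficiently close to (3)–(4) has $A$ and $M^*$ stable, and has a rest point $\bar P\ne P^*$ with the following properties.*

1. *It is E-stable, and $D(\bar P)>0$.*
2. *The conclusion of Theorem 3 holds at $\bar P$.*
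3. *From almost every initial condition, and from almost every one with $P_0$ symmetric, the learner (1) is captured by $\bar P$ with positive probability.*
4. *On capture, $\beta^t|x_t|^2\to\infty$ and the realized payoff is $-\infty$.*

Part 3 includes initial beliefs arbitrarily close to $P^*$, held with arbitrarily large precision $S_0$. So the projection facility cannot be dropped from an almost sure convergence result. By part 2, the agent can be captured without his second order condition failing at any date. By Proposition 2, part 1 is impossible with fewer than four states.

## 3 Optimal growth

LQ.1–LQ.3 make $\beta^{1/2}M^*$ stable, but they allow the optimal state to grow. Here $N^*=\beta M^{*\prime}$. If $\rho$ is the one explosive root, then $\nu=\beta\rho$ is an eigenvalue of $N^*$, and (2) gives

$$|z_{\beta\rho}|>1\iff\beta\rho^2(1+|\rho|)>1.$$

**Theorem 6** *Let $n\ge2$, let $C$ be invertible, and let the shocks be bounded. Suppose $M^*$ has a simple real eigenvalue $\rho$ with $|\rho|>1$, and that its other eigenvalues lie inside the unit circle.*

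*(a) Suppose $\beta\rho^2(1+|\rho|)>1$, and $|z_\nu|\ne1$ for every eigenvalue $\nu$ of $N^*$. Then $\Pr(P_t\to P^*)=0$ from almost every initial condition. For almost every reset value, this remains true if $P_t$ is reset to that value whenever it leaves a given neighborhood of $P^*$.*

*(b) If $n=2$ and $\beta\rho^2(1+|\rho|)<1$, the conclusion of Theorem 3 holds at $P^*$.*

The reason for (a) is that the error in the coefficient on the growing variable shrinks more slowly than that variable grows. Pricing errors therefore increase, and they contaminate the coefficients on the stationary variables.

The failure can extend to behavior. Take (3) with $B=I$ and $A=\operatorname{diag}(\rho,m)$, where $\beta\ge1/2$, $1<\rho<\beta^{-1/2}$, and $m\ne0$ is small. Part (a) applies. Since $G^*$ and $M^*$ are invertible, Lemma 1(a) shows that $F(P_t)\to F(P^*)$ would force $P_t\to P^*$. So the decision rule almost surely fails to converge to the optimal rule.

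## 4 A trap in the Crusoe economy

The economy of Evans and McGough (2012, Section 4) already contains a trap. Measure trees, consumption and shadow prices from their steady state values, so that Crusoe has only slopes to learn. He minimizes $E\sum\beta^t(c_t^2+\phi s_{t-1}^2)$ subject to

$$s_t=A_1s_{t-1}+A_2s_{t-2}-c_t+\varepsilon_{t+1},$$

where $A_1,A_2,\phi>0$ and $\beta A_1+\beta^2A_2>1$. The characteristic polynomial of his Euler equation is

$$\mathcal E(\lambda)=(\lambda^2-A_1\lambda-A_2)(1-\beta A_1\lambda-\beta^2A_2\lambda^2)+\beta\phi\lambda^2.$$

**Proposition 7** *The roots of $\mathcal E$ are $m$, $\rho=1/(\beta m)$, $\mu$ and $1/(\beta\mu)$, where $0<m<1$ and $-\beta^{-1/2}<\mu<0$. The optimal plan has roots $m$ and $\mu$. If $\rho(\rho-1)<|\mu|$, there is a rest point with roots $m$ and $\rho$ at which the conclusion of Theorem 3 holds, and capture yields the payoff $-\infty$. This is the case, with $M^*$ stable, for*

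$$\beta=0.95,\qquad A_1=0.7,\qquad A_2=0.6,\qquad\phi=0.1.$$

As Proposition 2 requires, $D(\bar P)<0$ at this rest point. Crusoe equates marginal gain with marginal loss, and checking his second order condition would warn him. The agent of Theorem 5 gets no such warning.

## 5 Conclusion

With a known transition law, the convergence of SP-learning cannot in general be made global, freed from its projection facility, or extended to growing economies. Nor do converging estimates and vanishing residuals show that an agent has learned to optimize. Proposition 2 points to a safeguard, since among symmetric rest points only the optimum is E-stable.

Two questions remain open. I have not bounded the probability of capture from distant initial beliefs, and it may be very small. I have also made no claim about agents who estimate the transition law along an explosive path.

## 6 Appendix

### 6.1 Proof of Lemma 1

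(a) The determinant formula follows from $\det(I+XY)=\det(I+YX)$. The rule $F(P)$ solves $QF(P)+W'+\beta B'PM(P)=0$. Subtracting the same equation at $\bar P$ gives

$$F(P)-F(\bar P)=-\beta D(\bar P)^{-1}B'EM(P).$$

Hence $M(P)-M=-GEM(P)$, and

$$T(P)-\bar P=(W+\beta A'\bar PB)(F(P)-F(\bar P))+\beta A'EM(P)=NEM(P).$$

(b) Write $\bar P=P^*+E$, and apply (a) at $P^*$ to both $\bar P$ and $\bar P'$. This gives

$$M^*=(I+G^*E)M,\qquad E=N^*EM,\qquad N=N^*(I+EG^*)^{-1}.\tag{5}$$

Therefore

$$\begin{pmatrix}\lambda I-M^*&\lambda G^*\\0&I-\lambda N^*\end{pmatrix}\begin{pmatrix}I&0\\E&I\end{pmatrix}=\begin{pmatrix}(I+G^*E)(\lambda I-M)&\lambda G^*\\-N^*E(\lambda I-M)&I-\lambda N^*\end{pmatrix}.$$

On the right, add $N^*E(I+G^*E)^{-1}$ times the first block row to the second, which becomes $(0,\ I-\lambda N)$. Take determinants and use (a).

(c) By pole placement, there is a real $M=M^*-Bd'$ with the chosen spectrum. Define $E$ on each eigenvector $v$ of $M$, with eigenvalue $\lambda$, as follows. Note that $B'h\ne0$ for every eigenvector $h$ of $M^{*\prime}$, by controllability.

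- If $\lambda$ is an eigenvalue of $M^*$, with $M^{*\prime}h=\lambda h$, then $0=h'(M^*-M)v=(h'B)(d'v)$. So $d'v=0$. Set $Ev=0$.
- Otherwise $M^{*\prime}h=h/(\beta\lambda)$ for some $h\ne0$. Scale $h$ so that $\lambda G^*h=Bd'v$, and set $Ev=h$.

These choices respect conjugation, so $E$ is real. The first two equations of (5) hold on each $v$. As $M^*$ is invertible, so is $I+G^*E$. By (a), $P^*+E$ is the required rest point. ∎

### 6.2 Proof of Proposition 2

Call a root of $\Delta$ inner or outer according as its modulus is below or above $\beta^{-1/2}$. Evaluating $\Delta$ at $P^*$ shows that every root is one or the other, and that the inner roots are the $n$ eigenvalues of $M^*$. It also shows that an outer root $\lambda$ has the same multiplicity as the inner root $\lambda^\dagger=1/(\beta\bar\lambda)$.

At $\bar P$, the eigenvalues of $M$ use $n$ of the roots. The unused roots are the reciprocals of the nonzero eigenvalues of $N$. E-stability thus gives $\operatorname{Re}(\lambda/\mu)<1$ whenever $\lambda$ is used and $\mu$ is unused.

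Let $j$ be the number of outer roots used. If $j=0$, iterating $E=N^*EM$ gives $E=0$. So some outer root $\lambda$ is used. Symmetry of $\bar P$ would give $N=\beta M'$, so that $\beta|\lambda|^2>1$ would be an eigenvalue of the derivative of $T$. Hence $\bar P$ is not symmetric.

For each outer root $\lambda$ used, $\lambda/\lambda^\dagger>1$, so every copy of $\lambda^\dagger$ is used. Thus $n\ge2j\ge2$.

If $n\le3$, then $j=1$. The spectrum of $M$ is that of $M^*$ with one nonzero root $\mu$ replaced by $\lambda$, and both are real. Since $|\lambda|>|\mu|$ and $\lambda/\mu<1$, we have $\lambda/\mu<0$. Comparing the lowest order coefficients of $\Delta$ gives $\det D(\bar P)/\det D(P^*)=\mu/\lambda<0$. ∎

### 6.3 The partitioned regression

I separate explosive from stable regressors, as in Lai and Wei (1983), and use the recursive residuals of Brown, Durbin and Evans (1975).

Put $E_t=P_t-\bar P$ and

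$$f_t=E_tM(P_t)x_t=(I+E_tG)^{-1}E_tMx_t,\qquad y_t=Nf_t.$$

By Lemma 1(a), system (1) becomes

$$x_{t+1}=Mx_t-Gf_t+C\varepsilon_{t+1},\qquad E_{t+1}S_{t+1}=E_tS_t+y_tx_t'.\tag{6}$$

This form is preserved when $x,S,E,G,M,C$ are replaced by $Jx$, $JSJ'$, $EJ^{-1}$, $JG$, $JMJ^{-1}$, $JC$. So take $M=\operatorname{diag}(U,V)$. Split the columns of $E_t$ as $(E_t^\xi,e_t)$, and define

$$L_t=S_t^{\eta\xi}(S_t^{\xi\xi})^{-1},\qquad K_t=E^\xi_t+e_tL_t,\qquad\tilde S_t=S_t^{\eta\eta}-L_tS_t^{\xi\eta}.$$

Thus $L_t$ and $K_t$ are the recursive least squares coefficients of $\eta$ and $y$ on $\xi$ alone.

Fix a real cyclic vector $v$ of $U$. There is a unique matrix $\Xi_t$ that is a polynomial in $U$ and satisfies $\Xi_tv=\xi_t$. It is linear in $\xi_t$, and is invertible exactly when $\xi_t$ is cyclic. At such dates, set

$$U_t=\Xi_t^{-1}\Xi_{t+1},\qquad\Gamma_t=\Xi_t^{-1}S^{\xi\xi}_{t+1}(\Xi_t^{-1})',\qquad\omega_t=1-v'\Gamma_t^{-1}v,$$
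$$k_t=K_t\Xi_t,\qquad l_t=L_t\Xi_t,\qquad\tilde\eta_t=\eta_t-l_tv,\qquad\pi_t=V\eta_t-l_tUv.$$

The updating formulas of least squares and the partitioned inverse give the exact identities

$$\begin{aligned}
\Gamma_{t+1}&=vv'+U_t^{-1}\Gamma_t(U_t^{-1})',\\
k_{t+1}&=[k_t+(y_t-k_tv)v'\Gamma_t^{-1}]U_t,\\
l_{t+1}&=[l_t+\tilde\eta_tv'\Gamma_t^{-1}]U_t,\\
\tilde S_{t+1}&=\tilde S_t+\omega_t\tilde\eta_t\tilde\eta_t',\\
e_{t+1}&=e_t+\omega_tr_t\tilde\eta_t'\tilde S_{t+1}^{-1}.
\end{aligned}\tag{7}$$

Here $r_t=(T(P_t)-P_t)x_t$ is the residual, and

$$r_t=y_t-k_tv-e_t\tilde\eta_t,\qquad E_tMx_t=k_tUv+e_t\pi_t.\tag{8}$$

If $U_t\to U$, then $\Gamma_t$ tends to the positive definite solution of $\Gamma=vv'+U^{-1}\Gamma(U^{-1})'$. Also $\omega_t\to\omega=\det(\Gamma-vv')/\det\Gamma=(\det U)^{-2}$. Put $\kappa=v'\Gamma^{-1}U$ and

$$U_\circ=U-v\kappa=U^{-1}\Gamma(U^{-1})'\Gamma^{-1}U.$$

The eigenvalues of $U_\circ$ are the $1/\lambda_j$. The limiting filters are $k_{t+1}=k_tU_\circ+y_t\kappa$ and $l_{t+1}=l_tU_\circ+\eta_t\kappa$.

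Write $z=1/w$. The matrix determinant lemma and $\kappa v=\operatorname{tr}U-\operatorname{tr}U_\circ=\tau$ give

$$1-\kappa(zI-U_\circ)^{-1}v=a(w),\qquad\kappa(zI-U_\circ)^{-1}Uv=g(w).\tag{9}$$

Reading $w$ as the lag operator, the limiting filters thus satisfy $y-kv=a(w)y$ and $kUv=g(w)y$, and likewise for $\eta$ and $l$. Finally,

$$\omega|a(w)|^2=1\quad\text{for }|w|=1.\tag{10}$$

### 6.4 Proof of Theorem 3

The proof is a pathwise form of two time scale averaging (see Benveniste, Métivier and Priouret 1990).

**Step 1: the averaged system.** Let bars denote the path that starts at $x$ with beliefs frozen at $\bar P$. Generate $\bar l_t$ by the limiting filter, starting from zero. Put $\bar\pi_t=V\bar\eta_t-\bar l_tUv$ and $\chi_t=\bar\eta_t-\bar l_tv$. Define linear operators by

$$\mathcal Ak=kU_\circ+NkUv\kappa,\qquad\mathcal B_te=Ne\bar\pi_t\kappa,$$
$$\mathcal C_tk=\omega(NkUv-kv)\chi_t'\Sigma^{-1},\qquad\mathcal D_te=\omega(Ne\bar\pi_t-e\chi_t)\chi_t'\Sigma^{-1}.$$

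Triangularizing $N$ shows that the eigenvalues of $\mathcal A$ are those of the matrices $U_\circ+\nu Uv\kappa$. By (9), their characteristic polynomials are $\det(zI-U_\circ)(1-\nu g(1/z))$. So S.1 makes $\mathcal A$ stable.

Let $\Phi_0=0$, $\Phi_{t+1}=\mathcal A\Phi_t+\mathcal B_t$, and $\mathcal J_t=\mathcal C_t\Phi_t+\mathcal D_t$. Let $\mathcal J$ be the stationary mean of $\mathcal J_t$. To compute it, fix $e$, and put $k_t=\Phi_te$ and $y_t=N(k_tUv+e\bar\pi_t)$. In the stationary regime, $y=N[g(w)y+e(V-g(w))\bar\eta]$. Hence

$$y-e\bar\eta=(I-g(w)N)^{-1}(NeV-e)\bar\eta.$$

Moreover $\mathcal J_te=\omega\,[a(w)(y-e\bar\eta)]_t\,[a(w)\bar\eta]_t'\,\Sigma^{-1}$. By (10), the factor $\omega$ and the two filters cancel in expectation. Expand $(I-g(w)N)^{-1}=\sum_j\Psi_jw^j$, which S.1 permits, and use $E\bar\eta_{t-j}\bar\eta_t'=\Sigma V'^j$. This gives

$$\mathcal Je=\sum_{j\ge0}\Psi_j(NeV-e)\hat V^j.$$

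After triangularizing $N$, the diagonal blocks of $\mathcal J$ act by right multiplication by the matrices in S.2. So there are norms, and constants $\gamma\in(0,1/5)$ and $\theta<1$, with

$$|\mathcal Ak|\le\theta|k|,\qquad|(I+h\mathcal J)e|\le(1-3\gamma h)|e|\quad\text{for small }h>0.$$

By (10) again, $\omega\chi_t\chi_t'$ has stationary mean $\Sigma$.

**Step 2: good shock paths.** Write $O^*(t^{-b})$ for a quantity that is $O(t^{-b+\epsilon})$ for every $\epsilon>0$. Three properties hold almost surely.

First, $\varepsilon_t=O^*(1)$, since all moments are finite. The same bound follows for $\bar\eta_t$, $\bar l_t$ and $\Phi_t$.

Second, $\zeta=\lim U^{-t}\bar\xi_t$ is cyclic. Indeed, let $h$ be a left eigenvector of $U$. By controllability, $h\zeta$ is a nonzero linear function of $\varepsilon_1$ plus an independent term, so $h\zeta\ne0$ almost surely.

Third,

$$\Lambda_t:=\frac1t\sum_{s<t}(\mathcal J_s-\mathcal J)=O(t^{-1/5}),\qquad\frac1t\sum_{s<t}\omega\chi_s\chi_s'=\Sigma+O(t^{-1/5}).$$

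To see this, note that the summands are quadratic in the state of a stable linear system with i.i.d. shocks. The centered sums therefore have second moment $O(t)$. Apply Chebyshev's inequality and Borel–Cantelli along $t=j^2$, and fill the gaps using the first property.

Fix a shock path with these properties. It suffices to prove capture, within the given neighborhood, for all initial conditions close enough to $(x,\bar P,S)$. Bounded convergence then gives the theorem.

**Step 3: the induction hypothesis.** Fix a small $\delta>0$, which may depend on the shock path. Suppose the initial condition is within $\delta$ of $(x,\bar P,S)$, and that

$$|E_t|+|E_tMx_t|\le\delta(1+t)^{-\gamma}\qquad\text{for }t\le t^*.\tag{11}$$

All constants below are independent of $t^*$ and of the initial condition.

By (6), for $t\le t^*+1$,

$$U^{-t}(\xi_t-\bar\xi_t)=O(\delta),\qquad\eta_t-\bar\eta_t=O(t^{-\gamma}).$$

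Since $\zeta$ is cyclic and $\delta$ is small, there is a $t_1$ such that $\Xi_t^{-1}=O(\|U^{-t}\|)$ for $t_1\le t\le t^*+1$. Also $\Xi_{t+1}-U\Xi_t=O^*(1)$, and $\Xi_t$ commutes with $U$. So $U_t-U$, and hence $\Gamma_t-\Gamma$, are exponentially small.

It follows from (7) that $l_t-\bar l_t=O^*(t^{-\gamma})$ and $\tilde S_{t+1}/t=\Sigma+O^*(t^{-\gamma})$. Moreover $y_t=(N+O(t^{-\gamma}))(k_tUv+e_t\pi_t)$. Thus, for $t_1\le t\le t^*$,

$$k_{t+1}=\mathcal Ak_t+\mathcal B_te_t+O^*(t^{-\gamma})(|k_t|+|e_t|),$$
$$e_{t+1}=e_t+t^{-1}\big[\mathcal C_tk_t+\mathcal D_te_t+O^*(t^{-\gamma})(|k_t|+|e_t|)\big].$$

**Step 4: contraction.** Put $\hat k_t=k_t-\Phi_te_t$ and $\hat e_t=(I-\Lambda_t)e_t$. Using $\Lambda_{t+1}-\Lambda_t=(\mathcal J_t-\mathcal J-\Lambda_t)/(t+1)$, we obtain, for large $t\le t^*$,

$$\hat k_{t+1}=\mathcal A\hat k_t+O^*(t^{-\gamma})(|\hat k_t|+|\hat e_t|),$$
$$\hat e_{t+1}=\hat e_t+t^{-1}\big[\mathcal J\hat e_t+O^*(1)|\hat k_t|+O^*(t^{-\gamma})|\hat e_t|\big].$$

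Let $m_t=\max(|\hat e_t|,\ t^{\gamma/2}|\hat k_t|)$. Then

$$(t+1)^{\gamma/2}|\hat k_{t+1}|\le(\theta+o(1))m_t,\qquad|\hat e_{t+1}|\le(1-3\gamma/t+o(1/t))m_t.$$

So there is a $t_2\ge t_1$, independent of $t^*$, such that $m_{t+1}\le(1-2\gamma/t)m_t$ for $t_2\le t\le t^*$. Hence $|k_t|+|e_t|=O^*(t^{-2\gamma})m_{t_2}$ up to date $t^*+1$. By (8) and $E_t^\xi=(k_t-e_tl_t)\Xi_t^{-1}$, there is a constant $c$ with

$$|E_t|+|E_tMx_t|\le c\,m_{t_2}(1+t)^{-\gamma}\qquad\text{for }t_2\le t\le t^*+1.$$

If $E_0=0$, then $E_t=0$ for all $t$. By continuity, initial conditions close enough to $(x,\bar P,S)$ therefore satisfy (11) with $t^*=t_2$, and have $c\,m_{t_2}\le\delta$. Induction gives (11) at all dates.

Thus $P_t\to\bar P$, within the given neighborhood if $\delta$ is small, and $r_t\to0$ by (8). Finally, $U^{-t}\xi_t$ eventually stays near the cyclic vector $\zeta$, which gives the lower bound on $|x_t|$. ∎

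### 6.5 Proof of Proposition 4

I show that finitely many well chosen observations move beliefs exactly to $\bar P$. I repeatedly use the fact that a rational map whose derivative is surjective at one point pulls null sets back to null sets.

Change the basis of the rows of $E$ so that $N=\operatorname{diag}(\nu_1,\dots,\nu_n)$. In this subsection, $e_1',\dots,e_n'$ denote the rows of $E$, and $M_E=(I+GE)^{-1}M$. An observation $x$ produces the update

$$S_+=S+xx',\qquad S_+e_{i,+}=Se_i+\nu_i(e_i'M_Ex)\,x.$$

A zero row stays zero. Let $X_j$ be the set of pairs $(E,S)$ with $S$ positive definite and $e_1=\dots=e_j=0$.

*Claim: almost every point of $X_j$ can be steered to $X_n$ by finitely many observations.*

This is trivial for $j=n$. Assume it for $j$, and consider $X_{j-1}$. Write

$$e=e_j,\qquad\nu=\nu_j,\qquad b=Se,\qquad\sigma=\nu e'M_Eb.$$

Let $Y\subset X_{j-1}$ be the open set where $M_E$ is defined and $\sigma<0$. Note that $M$ is not a multiple of $I$, since it has both stable and explosive roots.

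**Step 1: from $Y$ to $X_j$.** On $Y$, the observation $x=b/\sqrt{-\sigma}$ makes row $j$ zero. The resulting map $Y\to X_j$ is rational, since it depends on $x$ only through $xx'=-bb'/\sigma$. I check that its derivative is somewhere surjective.

Choose $e$ with $e$ and $M'e$ independent. Choose $b$ with $e'b>0>\nu e'Mb$, and a positive definite $S$ with $Se=b$. Let row $j$ be $\delta e'$, and let the later rows be zero. The factor $\delta^2$ cancels from $xx'$, so the map extends smoothly to $\delta=0$. There, its derivative with respect to the later rows and $S$ is block triangular.

The block for row $i>j$ is $S_+^{-1}(S+\nu_ixx'M')$. Its determinant is $(1-\nu_i/\nu)\det S/\det S_+\ne0$.

The block for $S$ is the derivative of $S\mapsto S_+=S-bb'/\sigma$. Here $S_+e=h(b)b$, where $h(b)=1-e'b/(\nu e'Mb)>1$ is homogeneous of degree zero. So $b=S_+e/h(S_+e)$, and $S$ is recovered smoothly from $S_+$. This block is invertible too.

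The derivative is therefore surjective for small $\delta\ne0$. By the induction hypothesis, almost every point of $Y$ can be steered to $X_n$.

**Step 2: from $X_{j-1}$ to $Y$.** Take $x=sv$ and let $s\to\infty$. The updated matrix tends to $E_v$, whose rows are given by

$$e_{i,v}=e_i+(\nu_ie_i'M_Ev-e_i'v)\frac{S^{-1}v}{v'S^{-1}v}.$$

Provided $M_{E_v}$ is defined,

$$s^{-2}\sigma_+\to\nu^2\,(e'M_Ev)\,(e_{j,v}'M_{E_v}v).$$

The first bracket changes sign across the hyperplane $\{v:e'M_Ev=0\}$. So some observation leads into $Y$ if the second bracket is defined and nonzero at one point of this hyperplane.

Fix $v_0$ with $v_0$ and $Mv_0$ independent, and let $v$ be its orthogonal projection on the hyperplane. The second bracket is then a rational function of $(E,S)$. To see that it is not identically zero, choose $e$ with $e'Mv_0=0\ne e'v_0$, and $S$ with $v_0'S^{-1}Mv_0\ne0$. Let row $j$ be $\delta e'$ and the other rows zero. The bracket equals

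$$-\delta\,(e'v_0)\frac{v_0'S^{-1}Mv_0}{v_0'S^{-1}v_0}+O(\delta^2),$$

which is nonzero for small $\delta\ne0$. So at almost every point of $X_{j-1}$, a nonempty open set of observations leads into $Y$.

The Jacobian of the update with respect to $(E,S)\in X_{j-1}$ is rational in $(E,S,x)$, and equals one at $x=0$. So there is a countable dense set of observations whose updates pull null sets back to null sets. Using these, almost every point of $X_{j-1}$ can be moved into $Y$ while avoiding the exceptional set of Step 1. This proves the claim.

**Step 3: initial conditions.** Return to the original coordinates. Consider the rational map $(P_0,S_0,x_0,\dots,x_{n-1})\mapsto(P_n,S_n)$. Its derivative is somewhere surjective, even if $P_0$ is restricted to be symmetric.

To see this, note that $P\mapsto T(P)-P$ is a local diffeomorphism of the symmetric matrices at $P^*$. So we may choose a symmetric $P_0$ for which $\Theta=T(P_0)-P_0$ has distinct eigenvalues. Take $S_0=I$ and $x_i=\delta v_i$, where the $v_i$ form a basis. With $Z=\sum v_iv_i'$,

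$$(P_n,S_n)=(P_0+\delta^2\Theta Z,\ S_0+\delta^2Z)+O(\delta^4).$$

Varying the $v_i$ varies $Z$ in every symmetric direction, and hence varies the antisymmetric part of $\Theta Z$ in every direction. Varying $P_0$ and $S_0$ supplies the remaining directions. So the derivative is surjective for small $\delta\ne0$.

By the claim for $j=0$ and Fubini's theorem, almost every initial condition admits a finite sequence of later states that leads to a point $(x,\bar P,S)$. The shocks have a positive density and $C$ is invertible, so every neighborhood of that point is reached with positive probability. Theorem 3 and the Markov property of (1) complete the proof. ∎

### 6.6 Proof of Theorem 5

Consider first the problem (3)–(4). The roots of $\Delta$ are $\pm ir$, $\pm i\rho$, $\mu_1$, $\mu_2$, $1/(\beta\mu_1)$ and $1/(\beta\mu_2)$. By Lemma 1, there is a rest point at which $M$ has spectrum $\{\pm ir,\pm i\rho\}$ and $N$ has spectrum

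$$\{\beta\mu_1,\ \beta\mu_2,\ 1/\mu_1,\ 1/\mu_2\}.$$

These four numbers are distinct, and lie in $(0,1/(\rho^2-1))$. Every product $\nu\lambda$ is purely imaginary, so $\bar P$ is E-stable. Evaluating $\Delta(0)$ gives $D(\bar P)=D(P^*)\mu_1\mu_2/\rho^2>0$.

Here $\tau=0$ and

$$g(w)=-\frac{(\rho^2-\rho^{-2})w}{1+w^2/\rho^2}.$$

S.1 requires the roots of $z^2+\nu(\rho^2-\rho^{-2})z+\rho^{-2}$ to lie inside the unit circle. This holds exactly when $|\nu|(\rho^2-\rho^{-2})<1+\rho^{-2}$, that is, when $|\nu|(\rho^2-1)<1$. So S.1 holds.

For S.2, note that $V$ and $\hat V$ are $2\times2$, with trace zero and square $-r^2I$. Thus $g(\hat V)=-\alpha\hat V$ for some $\alpha>0$, and

$$(\nu V-I)(I-\nu g(\hat V))^{-1}=-\frac{(I-\nu V)(I-\nu\alpha\hat V)}{1+\nu^2\alpha^2r^2}.$$

The product in the numerator has determinant $(1+\nu^2r^2)(1+\nu^2\alpha^2r^2)>0$ and trace $2+\nu^2\alpha\operatorname{tr}(V\Sigma V'\Sigma^{-1})>0$. So S.2 holds.

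Theorem 3 and Proposition 4 now give parts 2 and 3. Part 4 follows because $\beta\rho^2>1$ and the loss is positive definite.

Finally, $P^*$ and $\bar P$ are E-stable, so by the implicit function theorem they continue smoothly to nearby problems. Simple real eigenvalues remain simple and real, and every other hypothesis used is an open condition. ∎

### 6.7 Proof of Theorem 6

For (b), let $m$ be the stable root. The eigenvalues of $N^*$ are $\beta\rho$ and $\beta m$, and both have $|z_\nu|<1$. The scalar in S.2 is $(\nu m-1)(1-m/\rho)/(1-z_\nu m)<0$. Theorem 3 applies.

For (a), take $\bar P=P^*$ in Section 6.3. I use two elementary facts. The second is in the spirit of Pemantle (1990).

**Fact 1.** *Suppose $Y_{t+1}=\mathcal MY_t+o(|Y_t|)+O(1)$, where $\mathcal M$ has no eigenvalue on the unit circle. Then either $Y_t$ is bounded, or it grows at least geometrically and its distance from the unstable subspace is $o(|Y_t|)$.*

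Indeed, in suitable norms the unstable and stable components satisfy, for some $\theta<1$,

$$|Y^+_{t+1}|\ge\theta^{-1}|Y_t^+|-o(|Y_t|)-O(1),\qquad|Y^-_{t+1}|\le\theta|Y^-_t|+o(|Y_t|)+O(1).$$

Take $b$ large. If $|Y^+_t|\ge\max(|Y_t^-|,b)$ at a late date, this inequality persists and the second alternative follows. Otherwise the second displayed inequality bounds $Y_t^-$, and hence $Y_t$.

**Fact 2.** *Let the scalars $q_t$ and vectors $h_t$ be adapted, and let $z$ be real with $|z|\ge1$. The event that $q_t$ is bounded, $\liminf|h_t|>0$, and $q_{t+1}-zq_t-h_t'\varepsilon_{t+1}\to0$ has probability zero.*

Indeed, the shocks have mean zero and a density, so by compactness there are $c_0,p_0>0$ with

$$\Pr(h'\varepsilon\ge c_0|h|)\ge p_0\quad\text{for all }h.\tag{12}$$

By the conditional Borel–Cantelli lemma, there are arbitrarily long and late runs of dates at which $h_t'\varepsilon_{t+1}$ has the sign of $zq_t$ and modulus at least $c_0|h_t|$. (Count zero as positive.) On the stated event, $|q_t|$ rises by a fixed amount at each date of such a run. This contradicts boundedness.

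Now work on the event $\{E_t\to0\}$, discarding null sets.

**Step 1: the state grows.** If $x_t$ were bounded, then $f_t\to0$, and Fact 2 with $q_t=\xi_t$ would give a contradiction. By Fact 1, therefore, $\xi_{t+1}/\xi_t\to\rho$.

So (7) applies at late dates, with $v=1$, $U_\circ=1/\rho$, $\kappa=\rho-1/\rho$ and $\omega_t\to\rho^{-2}$. Let $G^\eta$ and $C^\eta$ denote the rows of $G$ and $C$ corresponding to $\eta$. With $Y_t=(k_t,\eta_t,l_t)$ and $Z=\rho^{-1}I+(\rho^2-1)N$,

$$\begin{aligned}k_{t+1}&=Zk_t+o(|Y_t|),\\ \eta_{t+1}&=V\eta_t-\rho G^\eta k_t+C^\eta\varepsilon_{t+1}+o(|Y_t|),\\ l_{t+1}&=l_t/\rho+\kappa\eta_t+o(|Y_t|).\end{aligned}\tag{13}$$

The limit matrix is block triangular, and has no eigenvalue on the unit circle.

Let $d_t$ be a unit eigenvector for the largest eigenvalue of $\tilde S_{t+1}^{-1}$. Both $d_t$ and $L_{t+1}$ are known at date $t$, and $\tilde\eta_{t+1}=\eta_{t+1}-L_{t+1}\xi_{t+1}$. Since $C$ is invertible, (12) gives a constant $c_1>0$ with

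$$|d_t'\tilde\eta_{t+1}|\ge c_1\quad\text{infinitely often}.\tag{14}$$

**Step 2: $Y_t$ is bounded.** Suppose not. The subspace $\{k=0\}$ is invariant and stable for the limit matrix in (13). So Fact 1 shows that $Y_t$ grows geometrically, with $|Y_t|=O(|k_t|)$.

By (8), $r_t=(\rho N-I)k_t+o(|Y_t|)$. The matrix $\rho N$ has spectral radius $\beta\rho^2<1$, so $|Y_t|=O(|r_t|)$. Since $e_{t+1}-e_t\to0$, the last line of (7) gives $\tilde S_{t+1}^{-1}\tilde\eta_t=o(1/|Y_t|)$. Therefore

$$1-\frac{\det\tilde S_t}{\det\tilde S_{t+1}}=\omega_t\tilde\eta_t'\tilde S_{t+1}^{-1}\tilde\eta_t=o\big(|\tilde\eta_t|/|Y_t|\big).\tag{15}$$

The right side tends to zero, so $\det\tilde S_t$ grows subexponentially. Because $\tilde S_t\succeq\tilde S_0$, the same is true of $\tilde S_t$, and hence of $\tilde\eta_t$. But then (15) is summable. So $\tilde S_t$ is bounded and $\tilde\eta_t\to0$, contradicting (14).

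**Step 3: consequences.** Now $k_t$ is a bounded solution of $k_{t+1}=Zk_t+o(1)$, and $Z$ has no eigenvalue on the unit circle. So $k_t\to0$, and hence $f_t\to0$.

The decreasing sequence $\tilde S_t^{-1}$ converges, so its decrements vanish. As $\tilde\eta_t$ is bounded, the rank one update formula gives $\tilde S_{t+1}^{-1}\tilde\eta_{t+1}\to0$. By (14), $\tilde S_t^{-1}\to0$.

**Step 4: the unstable row.** Let $\nu=\beta\rho$ and $z=z_\nu$, so that $|z|>1$. Choose a real $\ell\ne0$ with $\ell'N=\nu\ell'$.

By (6), a nonzero row $\ell'E_t$ can become zero only if $x_t$ is parallel to $S_tE_t'\ell$. For $t\ge1$, this vector is determined before $x_t$ is drawn, so the event is null because $n\ge2$. Thus, from almost every initial condition, $\ell'E_t\ne0$ at all dates.

Write $k_t^\ell=\ell'k_t$, $e_t^\ell=\ell'e_t$ and $s_t=|k_t^\ell|+|e_t^\ell|$. At late dates $|\ell'E_t|=O(s_t)$, and in particular $s_t>0$. Since $\ell'y_t=\nu\ell'E_t(Mx_t-Gf_t)$, equations (7)–(8) and Step 3 give

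$$k^\ell_{t+1}=zk_t^\ell+\nu\kappa\,e_t^\ell(V\eta_t-\rho l_t)+o(s_t),\qquad e_{t+1}^\ell=e_t^\ell+o(s_t).$$

The matrix $\Pi=\kappa(\nu V-I)(zI-V)^{-1}$ is invertible, because $|\nu|<1<|z|$ and $V$ is stable. Put $\psi_t=k_t^\ell+e_t^\ell(\Pi\eta_t-l_t)$. Using (13) and $z-1/\rho=\nu\kappa\rho$, we get

$$\psi_{t+1}=z\psi_t+e_t^\ell\,\Pi C^\eta\varepsilon_{t+1}+o(|\psi_t|+|e_t^\ell|).$$

Take $b$ large. If $|\psi_t|\ge b|e_t^\ell|$ at a late date, then $\psi_t\ne0$, the inequality persists, and $\psi_t$ grows geometrically. This contradicts Step 2.

So $q_t=\psi_t/|e_t^\ell|$ is eventually defined and bounded, and $|e_{t+1}^\ell|/|e_t^\ell|\to1$. Fact 2 applies with $h_t'=e_t^\ell\Pi C^\eta/|e_t^\ell|$, whose norm is bounded away from zero. Hence $\{E_t\to0\}$ is a null event.

Finally, suppose beliefs are reset to a value $\check P$ with $\ell'(\check P-P^*)\ne0$. Convergence to $P^*$ permits only finitely many resets, and a reset leaves $\ell'E_t\ne0$. The argument is otherwise unchanged. ∎

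### 6.8 Proof of Proposition 7

The polynomial $\mathcal E$ is negative at $0$ and near $\pm\infty$. It is positive at the two roots of $\lambda^2-A_1\lambda-A_2$, which have opposite signs. So it has two positive and two negative roots, and the symmetry $\lambda\mapsto1/(\beta\lambda)$ exchanges the members of each pair. Since $\mathcal E(1)>0$, the positive roots satisfy $m<1<\rho$.

Optimal deterministic paths solve the Euler equation, and $\beta^{1/2}M^*$ is stable. So $M^*$ has spectrum $\{m,\mu\}$. By Lemma 1, there is a rest point at which $M$ has spectrum $\{m,\rho\}$ and $N$ has spectrum $\{\beta\mu,1/\mu\}$. Since $C=-B$, the pair $(M,C)$ is controllable.

Both values of $\nu$ are negative, and $|\beta\mu|<1/|\mu|$. By (2), S.1 reduces to $(\rho^2-1)/|\mu|<1+1/\rho$, that is, to $\rho(\rho-1)<|\mu|$. The scalar in S.2 is then $(\nu m-1)(1-m/\rho)/(1-z_\nu m)<0$. So Theorem 3 applies. On capture, $\beta^t(s_{t-1}^2+s_{t-2}^2)\to\infty$, and the payoff is $-\infty$.

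For the stated parameters,

$$\mathcal E(\lambda)=(\lambda-1.2)(\lambda+0.5)(1-1.14\lambda)(1+0.475\lambda)+0.095\lambda^2.$$

Here $\mathcal E(4/3)<-0.03$, so $\rho<4/3$. Also $\mathcal E(-0.45)<-0.07$ and $\mathcal E(-0.5)>0$, so $-0.5<\mu<-0.45$. Thus $\rho(\rho-1)<4/9<|\mu|<1$. ∎
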